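# Univariate reformulations of bilinear terms: asymptotically sharp simplex counts for quadratic reformulations and lower bounds in general

Claude

*Autonomous unpublished manuscript*

**Abstract**
A product $xy$ over a box of area $A$ can be written as a sum of univariate functions of linear forms, each of which is then replaced by a continuous piecewise linear function. For three such reformulations, Bin1, Bin2 and Bin3, Bärmann, Burlacu, Hager and Kleinert showed that this takes fewer simplices than any bivariate triangulation once the error $\varepsilon$ is small. We study how far the number of simplices can be reduced.

We prove that interpolating a fixed reformulation with any number of quadratic terms requires at least $(1-o(1))\sqrt{A/\varepsilon}$ simplices as $\varepsilon\to0$, even if the errors of the terms cancel. Among quadratic reformulations without redundant terms, exactly one attains this bound, namely Bin1 applied after scaling the box to a square. When arbitrary continuous piecewise linear terms are admitted, we determine the asymptotic counts for Bin1, Bin2 and Bin3, and the latter two are larger by the factor $\sqrt2$.

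For fixed non-quadratic reformulations, the bound $(1-o(1))\sqrt{A/\varepsilon}$ persists if the interpolation error is estimated without cancellation. Without these restrictions, it holds up to a factor of $\sqrt2$ for every $\varepsilon$. We also give an explicit threshold for the comparison with bivariate interpolation, and lower bounds on the volumes of the continuous relaxations.

**Keywords** Bilinear programming · Piecewise linear approximations · Univariate reformulations · Ridge functions · Lower bounds

**Mathematics Subject Classification** 90C20 · 90C11 · 41A15 · 41A44

## 1 Introduction

Products of continuous variables are a common source of non-convexity in optimization models. To pass such a model to a mixed-integer linear programming (MIP) solver, one replaces each product $xy$ by a piecewise linear (pwl.) function that deviates from it by at most $\varepsilon$. This can be done by triangulating the domain. It can also be done by first using an identity such as $xy=\frac14(x+y)^2-\frac14(x-y)^2$ and then subdividing one interval for each summand. In both cases, the number of simplices governs the size of the resulting model. Throughout, the domain is a box with side lengths $X$ and $Y$ and area $A=XY$.

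The two approaches are compared by Bärmann, Burlacu, Hager and Kleinert [2], who consider three identities called Bin1, Bin2 and Bin3 (see Table 1). Their main result on the number of simplices, [2, Theorem 1], states that each of the three beats every bivariate interpolation for sufficiently small $\varepsilon$. It rests on univariate upper bounds of order $1/\sqrt\varepsilon$ and on the bivariate lower bound $A/(2\sqrt5\,\varepsilon)$ from [8, 12]. The optimal counts for Bin2 and Bin3 are left open in [2, Sect. 3.1.1], where they are expected to exceed the count for Bin1.

Much of the related work concerns the bivariate side. A triangulation of the box within a factor of $\sqrt5/2$ of the optimum is constructed in [3], and non-interpolating approximations over the plane are studied in [1, 6]. On the univariate side, Beach et al. [4] develop MIP relaxations based on Bin2 and Bin3 and analyse their errors, including the breakpoints that minimize the average error. Ploussard et al. [11] apply Bin1 after scaling the box to the unit square and obtain the error $A/(16n^2)$ with $4n$ intervals. We call this scaled version the *balanced reformulation* Bal. Its count of about $\sqrt{A/\varepsilon}$ is the best univariate upper bound we are aware of.

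To our knowledge, it has not been known whether another identity can do better. The difficulty is that errors of different terms may cancel. With three or more terms, the breakpoints can be synchronized so that this happens throughout the box, and it does save simplices (see Lemma 4). Hence the terms cannot be analysed one at a time.

In this paper, we consider all reformulations of $xy$ as a sum of continuous univariate functions of linear forms, and we obtain the following results.

(i) For every fixed quadratic reformulation, interpolation requires at least $(1-o(1))\sqrt{A/\varepsilon}$ simplices. Bal is the only irredundant quadratic reformulation attaining this bound (Theorem 1). All reformulations with at most four terms are quadratic.

(ii) If arbitrary continuous pwl. terms are admitted, the optimal counts are asymptotic to $(X+Y)/(2\sqrt\varepsilon)$ for Bin1 and to $(X+Y)/\sqrt{2\varepsilon}$ for Bin2 and Bin3. The hierarchy expected in [2] follows for small $\varepsilon$ (Theorem 2).

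(iii) For every fixed reformulation, the bound in (i) holds if the error is estimated without cancellation. For every reformulation and every $\varepsilon$, at least $\sqrt{A/(2\varepsilon)}$ simplices are required, however the error is estimated (Theorem 3).

(iv) Bal beats every bivariate interpolation as soon as $\varepsilon<A/(12\sqrt5)$, whatever the shape of the box (Theorem 4).

The main new tool is Proposition 1, which counts breakpoints along the boundary of the box. Its proof neutralizes cancellation by sliding a short segment along a level line of one term until no other term can cancel its second difference.

Section 2 contains the definitions and two structural lemmas. We bound the number of simplices in Sect. 3.1, extend the volume comparison of [2, Theorem 3] to all reformulations in Sect. 3.2, and discuss practical consequences in Sect. 3.3. Section 4 states what remains open.

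## 2 Univariate reformulations and their piecewise linear approximations

Let $F(x,y)=xy$. Translating the domain changes $F$ only by an affine function, so we work on $D=[0,X]\times[0,Y]$ with $X,Y>0$.

### 2.1 Univariate reformulations

**Definition 1** A *(univariate) reformulation* $R$ consists of pairwise linearly independent linear forms $\ell_j(x,y)=a_jx+b_jy$ and continuous functions $G_j$ on $I_j:=\ell_j(D)$, $j=1,\dots,k$, such that
$$F=\Lambda+\sum_{j=1}^k G_j\circ\ell_j\quad\text{on }D \tag{1}$$
for an affine function $\Lambda$. It is *quadratic* if all $G_j$ are polynomials of degree at most two. It is *irredundant* if no proper subset of its terms forms a reformulation.

Since the Hessian of $F$ has rank two, we always have $k\ge2$. We identify reformulations that differ only in the order of the terms, the scaling of the forms, or affine summands. Table 1 lists four examples, all quadratic and irredundant.

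**Table 1** The reformulations from [2] and the balanced reformulation

| Label | Identity |
|---|---|
| Bin1 | $xy=\frac14(x+y)^2-\frac14(x-y)^2$ |
| Bin2 | $xy=\frac12(x+y)^2-\frac12x^2-\frac12y^2$ |
| Bin3 | $xy=\frac12x^2+\frac12y^2-\frac12(x-y)^2$ |
| Bal | $xy=\frac A4\left(\frac xX+\frac yY\right)^2-\frac A4\left(\frac xX-\frac yY\right)^2$ |

The next fact is classical in the theory of ridge functions; see [5, 10]. We include its short proof.

**Lemma 1** *In a reformulation with $k$ terms, each $G_j$ is a polynomial of degree at most $\max\{2,k-2\}$. In particular, every reformulation with $k\le4$ is quadratic.*

**Proof** Fix $j$ and choose vectors $v_l\ne0$ with $\ell_l(v_l)=0$ for $l\neq j$. Then $\ell_j(v_l)\neq0$. Apply $\prod_{l\ne j}\partial_{v_l}$ to (1), in the sense of distributions on the interior of $D$. If $k<4$, apply one of these derivatives $4-k$ more times. The operator has order $n=\max\{3,k-1\}$ and annihilates $F$, $\Lambda$ and all terms with $l\ne j$. Hence $G_j^{(n)}=0$ in the interior of $I_j$. □

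### 2.2 Families of pwl. functions

All univariate pwl. functions in this paper are continuous. A breakpoint is a *convex kink* if the slope increases there and a *concave kink* if it decreases.

**Definition 2** A *family* for $R$ is a tuple $g=(g_1,\dots,g_k)$, where $g_j$ is pwl. with respect to a triangulation $\mathcal T_j$ of the interval $I_j$. Its *size* is $|g|:=\sum_j|\mathcal T_j|$. We write
$$f:=\Lambda+\sum_j g_j\circ\ell_j,\qquad e_j:=g_j-G_j,$$
and call $g$ an *$\varepsilon$-family* if $|f-F|\le\varepsilon$ on $D$. It is *interpolating* if each $e_j$ vanishes at the vertices of $\mathcal T_j$. An interpolating $\varepsilon$-family is *cancellation-free* if
$$\sum_j\max\{0,e_j\circ\ell_j\}\le\varepsilon\quad\text{and}\quad\sum_j\max\{0,-e_j\circ\ell_j\}\le\varepsilon\quad\text{on }D. \tag{2}$$

Condition (2) is the error estimate of [2, Lemma 1].

**Definition 3** We denote the minimum size of an arbitrary, an interpolating and a cancellation-free $\varepsilon$-family for $R$ by $N_R^*(\varepsilon)$, $N_R(\varepsilon)$ and $N_R^{\rm cf}(\varepsilon)$, respectively.

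Thus $N_R^*\le N_R\le N_R^{\rm cf}$. The quantity studied in [2] is $N_R$.

A small combined error need not make the individual errors small. For interpolating families, the following lemma describes what can happen.

**Lemma 2** *Let $g^\nu$ be interpolating $\varepsilon_\nu$-families for $R$ with $\varepsilon_\nu\to0$. Along a subsequence, each $g_j^\nu$ converges uniformly to a function $H_j$ that equals $G_j$ or is affine. The $H_j$ form a reformulation $R'$ with the same forms and the same $\Lambda$. If $R$ is irredundant, then $R'=R$.*

**Proof** By Lemma 1, $G_j$ is Lipschitz continuous. Its interpolants are uniformly bounded and share its Lipschitz constant, so a subsequence has uniform limits $H_j$. These satisfy (1) and are therefore polynomials.

If the mesh size of $\mathcal T_j^\nu$ tends to zero along the subsequence, then $H_j=G_j$. Otherwise, infinitely many $g_j^\nu$ are affine on a common non-degenerate interval, and so the polynomial $H_j$ is affine. The terms with $H_j=G_j$ thus form a reformulation by themselves, which gives the last assertion. □

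## 3 Structural comparison of univariate reformulations

### 3.1 Number of simplices

We begin with the constructions, then derive the lower bound, and finally compare the reformulations with each other and with bivariate approximations.

#### 3.1.1 Upper bounds

We set
$$m(\varepsilon):=\left\lceil\tfrac12\sqrt{A/\varepsilon}\,\right\rceil .$$
The first construction is the equidistant one from [2, Lemma 4], together with the rescaling used in [11].

**Lemma 3** *We have $N^{\rm cf}_{\rm Bal}(\varepsilon)\le2m(\varepsilon)$ and $N^{\rm cf}_{\rm Bin1}(\varepsilon)\le2\lceil(X+Y)/(4\sqrt\varepsilon)\rceil$.*

**Proof** On an interval of length $h$, the interpolation error of $wt^2$ lies between $0$ and $wh^2/4$. Take $n$ equal intervals for each of the two terms. The two errors have opposite signs. Their absolute values are at most $A/(4n^2)$ for Bal and at most $(X+Y)^2/(16n^2)$ for Bin1. □

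For Bin2 and Bin3, the bound in [2, Table 2] is about $0.854\,(X+Y)/\sqrt\varepsilon$. A common grid and a constant shift reduce the factor to $1/\sqrt2\approx0.707$. The cancellation behind this is known from the approximation of products by neural networks; see [7].

**Lemma 4** *For $R\in\{\mathrm{Bin2},\mathrm{Bin3}\}$, we have $N_R^*(\varepsilon)\le(X+Y)/\sqrt{2\varepsilon}+3$.*

**Proof** Let $h=\sqrt{8\varepsilon}$, let $q$ be the pwl. interpolant of $t^2$ on the grid $h\mathbb Z$, and put
$$f(x,y)=\tfrac12q(x+y)-\tfrac12q(x)-\tfrac12q(y)+\varepsilon .$$
We have $q(t)-t^2=h^2\tau(1-\tau)$, where $\tau$ is the fractional part of $t/h$. If $\xi$ and $\zeta$ are the fractional parts of $x/h$ and $y/h$, this gives
$$f(x,y)-xy-\varepsilon=\begin{cases}-h^2\xi\zeta&\text{if }\xi+\zeta\le1,\\-h^2(1-\xi)(1-\zeta)&\text{otherwise.}\end{cases}$$
The right-hand side lies in $[-h^2/4,0]=[-2\varepsilon,0]$. We thus have an $\varepsilon$-family for Bin2 of size $\lceil X/h\rceil+\lceil Y/h\rceil+\lceil(X+Y)/h\rceil$. The substitution $y\mapsto Y-y$ and a change of sign turn it into one for Bin3. □

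#### 3.1.2 A lower bound from the boundary of the domain

For a univariate function $u$, we use the differences
$$\Delta_hu(t):=u(t+h)-u(t),\qquad \delta_hu(t):=u(t+h)-2u(t)+u(t-h).$$
The first lemma says that a function with small second differences needs many convex kinks to increase its slope.

**Lemma 5** *Let $h>0$, $K\ge0$ and $M\in\mathbb N$. Let $u$ be pwl. on $[p,p+(M+1)h]$ with at most $n$ convex kinks, and let $\delta_hu\le K$ on $[p+h,p+Mh]$. Then $\Delta_h\Delta_{Mh}u(p)\le nK$.*

**Proof** With $d:=\Delta_hu$, we have to show $d(p+Mh)-d(p)\le nK$. A *jump* from $t$ to $t+h$ within $[p,p+Mh]$ increases $d$ by $\delta_hu(t+h)\le K$. If $M\le n$, then $M$ jumps prove the claim. So let $M>n$.

Call $t\in[p,p+Mh)$ *free* if $(t,t+h]$ contains no convex kink. The free points form finitely many left-closed, right-open intervals. At a free point, the right derivative of $d$ is the sum of the slope changes of $u$ in $(t,t+h]$ and is therefore non-positive.

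Starting at $p$, slide to the right as long as the current point is free, and jump whenever it is not. Stop when the total sliding distance reaches $(M-n)h$. Each jump passes a new convex kink, so at most $n$ jumps occur, and the walk stays to the left of $p+Mh$ until it stops. Now add further jumps until exactly $n$ have been made. The walk then ends at $p+Mh$. As sliding does not increase $d$, the claim follows. □

The second lemma provides the only form of convergence that we need.

**Lemma 6** *Let $g^\nu$ be $\varepsilon_\nu$-families for $R$ with $\varepsilon_\nu\to0$. Assume that $k\le3$, or that $g_j^\nu\to G_j$ uniformly for all $j$. Then every interior point $t_0$ of $I_j$ has a neighbourhood $W$ such that $\Delta_\alpha\Delta_\beta e_j^\nu(t)\to0$, uniformly for $t,\,t+\alpha,\,t+\beta,\,t+\alpha+\beta\in W$.*

**Proof** This is clear under uniform convergence. Let $k\le3$. Choose vectors $v,v'$ with $\ell_j(v)=\ell_j(v')=1$ such that every other form vanishes on $v$ or on $v'$. Choose an interior point $z_0$ of $D$ with $\ell_j(z_0)=t_0$, and let $z=z_0+(t-t_0)v$.

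If $W$ is short enough, the points $z$, $z+\alpha v$, $z+\beta v'$ and $z+\alpha v+\beta v'$ lie in $D$. The mixed difference of $f^\nu-F$ over these four points equals $\Delta_\alpha\Delta_\beta e_j^\nu(t)$, and its absolute value is at most $4\varepsilon_\nu$. □

We now attach a constant to every reformulation. It is well defined by Lemma 1.

**Definition 4** For a reformulation $R$ and $z\in D$, let
$$P(z):=\frac14\sum_ja_j^2\,|G_j''(\ell_j(z))|,\qquad Q(z):=\frac14\sum_jb_j^2\,|G_j''(\ell_j(z))| .$$
The *boundary constant* of $R$ is
$$\kappa(R):=\frac12\int_0^X\Big(\sqrt{P(x,0)}+\sqrt{P(x,Y)}\Big)dx+\frac12\int_0^Y\Big(\sqrt{Q(0,y)}+\sqrt{Q(X,y)}\Big)dy .$$

**Proposition 1** *Let $g^\nu$ be $\varepsilon_\nu$-families for a fixed reformulation $R$ with $\varepsilon_\nu\to0$. Assume that $k\le3$, or that $g_j^\nu\to G_j$ uniformly for all $j$. Then*
$$\liminf_{\nu\to\infty}\sqrt{\varepsilon_\nu}\,|g^\nu|\ge\kappa(R).$$

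**Proof** We may assume that $\sqrt{\varepsilon_\nu}\,|g^\nu|$ has a finite limit. We first consider the side $y=0$.

*Step 1: Densities of kinks.* Let $J=\{j:a_j\ne0\}$. For $j\in J$, set
$$c_j:=b_j/a_j,\qquad u_j^\nu(t):=g_j^\nu(a_jt),\qquad U_j(t):=G_j(a_jt).$$
The numbers $c_j$ are pairwise distinct. Along horizontal lines, $F$, $\Lambda$ and the terms outside $J$ are affine. Taking a horizontal second difference of $f^\nu-F$ therefore gives
$$\sum_{l\in J}\delta_hu_l^\nu(x+c_ly)\le4\varepsilon_\nu\qquad\text{whenever }(x\pm h,y)\in D. \tag{3}$$

Let $\mu_{j,\nu}^+$ and $\mu_{j,\nu}^-$ be the measures that give mass $\sqrt{\varepsilon_\nu}$ to each convex and each concave kink of $u_j^\nu$ in $(0,X)$, respectively. Their total masses are bounded. Along a subsequence, they converge weakly to measures $\mu_j^\pm$ on $[0,X]$. Let $\rho_j^\pm$ be the densities of the absolutely continuous parts of these limits, and let $\sigma^\pm:=\sum_{j\in J}\rho_j^\pm$.

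By Lebesgue's differentiation theorem, almost every $x_0\in(0,X)$ has the following property: for all $l\in J$, we have $\mu_l^\pm(W)/|W|\to\rho_l^\pm(x_0)$ as the closed interval $W\ni x_0$ shrinks. Fix such a point $x_0$, an index $j\in J$ and a number $s>\sigma^-(x_0)$. In Steps 2 and 3, we show that
$$U_j''(x_0)\le8s\,\rho_j^+(x_0). \tag{4}$$

*Step 2: Isolating the $j$-th term.* For $\eta>0$ and $l\in J\setminus\{j\}$, let $W_l$ be the closed interval with endpoints $x_0$ and $x_0+(c_l-c_j)\eta$. Fix $\eta\le Y$ so small that these intervals and the point $x_0-c_j\eta$ lie in $(0,X)$, and that $\sum_{l\ne j}\mu_l^-(W_l)/|W_l|<s$.

Next, let $r>0$ and put $B:=[x_0-r,x_0+r]$ and $\widetilde W_l:=W_l+[-2r,2r]$. For all sufficiently small $r$, the following hold:

- the intervals $\widetilde W_l$ and the points $x_0-c_jy\pm2r$ with $y\in[0,\eta]$ lie in $(0,X)$;
- we have $\sum_{l\ne j}\mu_l^-(\widetilde W_l)/|W_l|<s$;
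- the conclusion of Lemma 6 holds for $u_j^\nu-U_j$ on $B$.

Fix such an $r$ and set $h=h_\nu:=\sqrt{\varepsilon_\nu}/(2s)$. Since the $\widetilde W_l$ are closed, weak convergence shows that for large $\nu$ we have $h<r$ and
$$\sum_{l\ne j}\frac{\mu_{l,\nu}^-(\widetilde W_l)}{|W_l|}<s. \tag{5}$$
We claim that, for these $\nu$,
$$\delta_hu_j^\nu(x)\le4\varepsilon_\nu\qquad\text{for all }x\in B. \tag{6}$$

Fix $x\in B$ and consider (3) at the points $(x-c_jy,\,y)$ with $y\in[0,\eta]$. The argument of the $j$-th term is always $x$, whereas that of the $l$-th term is $x+(c_l-c_j)y$. Call $y$ *blocked* if, for some $l\ne j$, the function $u_l^\nu$ has a concave kink at distance less than $h$ from this argument.

Any such kink lies in $\widetilde W_l$, and it blocks a set of length at most $2h/|c_l-c_j|=2h\eta/|W_l|$. By (5), the blocked set has measure at most
$$\frac{2h\eta}{\sqrt{\varepsilon_\nu}}\sum_{l\ne j}\frac{\mu_{l,\nu}^-(\widetilde W_l)}{|W_l|}<\frac{2h\eta s}{\sqrt{\varepsilon_\nu}}=\eta .$$
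Hence some $y\in[0,\eta]$ is not blocked. For this $y$, each $u_l^\nu$ with $l\ne j$ is convex on the interval over which its second difference is taken. Its contribution to (3) is thus non-negative, which proves (6).

*Step 3: Counting the convex kinks of the $j$-th term.* Put $p_0:=x_0-r$ and fix $\theta\in(0,r)$. Let $M:=\lfloor(2r-\theta)/h\rfloor-1$, so that $Mh\to2r-\theta$ as $\nu\to\infty$. For $p\in[p_0,p_0+\theta]$, the interval $[p,p+(M+1)h]$ is contained in $B$. Lemma 5 and (6) yield
$$\Delta_h\Delta_{Mh}u_j^\nu(p)\le4\varepsilon_\nu\,\frac{\mu_{j,\nu}^+(B)}{\sqrt{\varepsilon_\nu}}=8sh\,\mu_{j,\nu}^+(B).$$
We integrate over $p$ and use the identity $\int_{p_0}^{p_0+\theta}\Delta_h\varphi=\int_{p_0}^{p_0+h}\Delta_\theta\varphi$, valid for every continuous $\varphi$. This gives
$$\frac1{\theta h}\int_{p_0}^{p_0+h}\Delta_\theta\Delta_{Mh}u_j^\nu(p)\,dp\le8s\,\mu_{j,\nu}^+(B).$$
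All arguments on the left lie in $B$. Letting $\nu\to\infty$ and using Lemma 6 and the closedness of $B$, we obtain
$$\frac{U_j(x_0+r)-U_j(x_0+r-\theta)}\theta-\frac{U_j(x_0-r+\theta)-U_j(x_0-r)}\theta\le8s\,\mu_j^+(B).$$
As $\theta\to0$, the left-hand side tends to $U_j'(x_0+r)-U_j'(x_0-r)$. Dividing by $2r$ and letting $r\to0$ proves (4).

*Step 4: Summation.* Letting $s\downarrow\sigma^-(x_0)$ in (4) gives $\max\{0,U_j''\}\le8\rho_j^+\sigma^-$ almost everywhere. By (1), the sum $\sum_{j\in J}U_j$ is affine on $[0,X]$. The positive parts of the $U_j''$ therefore add up to $\frac12\sum_j|U_j''|=2P(\cdot,0)$. It follows that
$$2P(\cdot,0)\le8\sigma^+\sigma^-\le2(\sigma^++\sigma^-)^2$$
almost everywhere, and hence
$$\lim_{\nu\to\infty}\sum_{j\in J}(\mu_{j,\nu}^++\mu_{j,\nu}^-)([0,X])\ge\int_0^X(\sigma^++\sigma^-)\,dx\ge\int_0^X\sqrt{P(x,0)}\,dx .$$

The sum on the left is $\sqrt{\varepsilon_\nu}$ times the number of pairs $(j,t)$ such that $t$ is a kink of $g_j^\nu$ and the line $\{\ell_j=t\}$ meets the relative interior of the side $y=0$. Since $F$ is affine along both coordinate directions, the same argument applies to the other three sides, after passing to further subsequences. Each of these lines meets the boundary of $D$ in exactly two points. The four counts therefore add up to at most $2|g^\nu|$, which proves the proposition. □

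#### 3.1.3 Comparison of the univariate reformulations

We can now prove our main result.

**Theorem 1** *Let $R$ be a fixed quadratic reformulation with any number of terms. Then*
$$\liminf_{\varepsilon\to0}\sqrt\varepsilon\,N_R(\varepsilon)\ \ge\ \sqrt A\ =\ \lim_{\varepsilon\to0}\sqrt\varepsilon\,N_{\rm Bal}(\varepsilon).$$
*If $R$ is irredundant and different from* Bal*, the inequality is strict. If $R$ has at most three terms, both statements also hold with $N^*$ in place of $N$.*

**Proof** We first bound the boundary constant of a quadratic reformulation. Write $G_j''=2w_j$. Then $P=\frac12\sum_j|w_j|a_j^2$ and $Q=\frac12\sum_j|w_j|b_j^2$ are constant, and
$$\kappa(R)=X\sqrt P+Y\sqrt Q. \tag{7}$$
Comparing the coefficients of $xy$ in (1) and applying the Cauchy–Schwarz inequality gives
$$\frac12=\sum_jw_ja_jb_j\le\sum_j|w_j||a_j||b_j|\le2\sqrt{PQ}. \tag{8}$$
Consequently,
$$\kappa(R)\ge2\sqrt A\,(PQ)^{1/4}\ge\sqrt A. \tag{9}$$

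Suppose that $R$ is irredundant, so that all $w_j\ne0$, and that $\kappa(R)=\sqrt A$. Equality in (8) forces $|b_j|=\gamma|a_j|$ for all $j$ and some $\gamma>0$. As the forms are pairwise independent, we get $k=2$, and the forms are multiples of $x\pm\gamma y$. Equality in (9) gives $X\sqrt P=Y\sqrt Q=Y\gamma\sqrt P$, so $\gamma=X/Y$. The two weights are then determined by (1), and $R=\mathrm{Bal}$.

Now take interpolating families of minimum size along a sequence that realizes the lower limit. By Lemma 2, a subsequence converges uniformly to a quadratic reformulation $R'$, which equals $R$ if $R$ is irredundant. The families have the same combined errors with respect to $R'$. By Proposition 1, the lower limit is at least $\kappa(R')$. This proves the inequality and its strict form. The limit for Bal follows together with Lemma 3.

For $k\le3$, Proposition 1 applies directly to arbitrary families, which gives the statements on $N^*$. □

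**Remark 1** For any number of quadratic terms, Proposition 1 and (9) give the same lower bound for non-interpolating families whose terms converge uniformly to the $G_j$. Shifted interpolants or continuous minimax approximations of the squares therefore do not improve the constant $\sqrt A$.

For the three reformulations of [2], the boundary constant is attained.

**Theorem 2** *We have*
$$\lim_{\varepsilon\to0}\sqrt\varepsilon\,N^*_{\rm Bin1}(\varepsilon)=\lim_{\varepsilon\to0}\sqrt\varepsilon\,N_{\rm Bin1}(\varepsilon)=\frac{X+Y}2$$
*and*
$$\lim_{\varepsilon\to0}\sqrt\varepsilon\,N^*_{\rm Bin2}(\varepsilon)=\lim_{\varepsilon\to0}\sqrt\varepsilon\,N^*_{\rm Bin3}(\varepsilon)=\frac{X+Y}{\sqrt2}.$$
*In particular, $\liminf_{\varepsilon\to0}N_R(\varepsilon)/N_{\rm Bin1}(\varepsilon)\ge\sqrt2$ for $R\in\{\mathrm{Bin2},\mathrm{Bin3}\}$.*

**Proof** We have $P=Q=\frac14$ for Bin1, and $P=Q=\frac12$ for Bin2 and Bin3. The lower bounds follow from (7) and Proposition 1, and the upper bounds from Lemmas 3 and 4. The last assertion uses $N_R\ge N_R^*$. □

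**Remark 2** We have used only the construction from [2, Lemma 4], and not the optimality asserted there, which needs a restriction on elongated boxes. On $[0,1]\times[0,8]$, Bin1 with one interval per term has the error function $-(x-\frac12)(y-4)$. Its maximum absolute value is $2$, below the stated bound of $81/16$. Theorem 2 confirms the asserted count asymptotically for every box.

We next drop the assumption that the terms are quadratic. Here we restrict the approximation to the diagonals of $D$. Restriction to a line is a standard device in lower bounds for pwl. approximation; see e.g. [13].

**Theorem 3** *Let $R$ be any reformulation.*

*(a) For every $\varepsilon>0$, we have $N_R^*(\varepsilon)\ge2\big\lceil\sqrt{A/(8\varepsilon)}\,\big\rceil$.*

*(b) If each $G_j$ is convex or concave, then $N_R^{\rm cf}(\varepsilon)\ge2m(\varepsilon)=N_{\rm Bal}^{\rm cf}(\varepsilon)$ for every $\varepsilon>0$.*

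*(c) In all cases, $\liminf_{\varepsilon\to0}\sqrt\varepsilon\,N_R^{\rm cf}(\varepsilon)\ge\sqrt A$.*

**Proof** Parametrize the main diagonal by $z(t)=(tX,tY)$ with $t\in[0,1]$, so that $F(z(t))=At^2$. On the other diagonal, $F$ equals $At(1-t)$. Each argument below applies to it with convexity and concavity interchanged.

(a) Let an $\varepsilon$-family have $n_+$ convex and $n_-$ concave kinks in total. Then $f\circ z$ is concave on an interval of length $\lambda\ge1/(n_++1)$. At its midpoint, the second difference of $(f-F)\circ z$ with step $\lambda/2$ is at most $-A\lambda^2/2$. It is also at least $-4\varepsilon$. Thus $n_++1\ge\lceil\sqrt{A/(8\varepsilon)}\,\rceil$. The other diagonal gives the same bound for $n_-+1$. The claim follows from $|g|\ge n_++n_-+k$ and $k\ge2$.

For (b) and (c), we use the following observation. Consider a cancellation-free $\varepsilon$-family, a closed interval $B\subseteq[0,1]$ and an index set $J^+$. Suppose that, on $B$, the functions $e_j\circ\ell_j\circ z$ with $j\in J^+$ are non-negative and the functions $G_j\circ\ell_j\circ z$ with $j\notin J^+$ are concave. Put $S:=\sum_{j\in J^+}e_j\circ\ell_j\circ z$. By (2), we have $0\le S\le\varepsilon$ on $B$.

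If all $g_j\circ\ell_j\circ z$ with $j\in J^+$ are affine on a subinterval of $B$ of length $\lambda$, then $S''\le-2A$ there by (1). Hence $S\ge A\lambda^2/4$ at its midpoint, and so $\lambda\le2\sqrt{\varepsilon/A}$. These functions therefore have, in total, at least
$$\tfrac12|B|\sqrt{A/\varepsilon}-1 \tag{10}$$
kinks in the interior of $B$.

(b) Partition the terms into a set $J^+$ of convex and a set $J^-$ of concave ones. Both are non-empty, because $F$ is neither convex nor concave. With $B=[0,1]$, the bound (10) gives $\sum_{j\in J^+}|\mathcal T_j|\ge m(\varepsilon)$. The other diagonal gives the same for $J^-$. Equality for Bal follows from Lemma 3.

(c) Consider cancellation-free $\varepsilon$-families with $\varepsilon\to0$. By (2), we have $|e_j|\le\varepsilon$. Hence the mesh size of $\mathcal T_j$ tends to zero whenever the polynomial $G_j$ is not affine.

Let $J_0$ consist of those $j$ for which $G_j$ is not affine and $\ell_j\circ z$ is not constant. Given $\gamma>0$, choose finitely many disjoint closed intervals $B\subset(0,1)$ of total length at least $1-\gamma$ on which no $G_j''\circ\ell_j\circ z$ with $j\in J_0$ vanishes. For each $B$, let $J^+$ consist of those $j\in J_0$ for which this function is positive on $B$.

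For small $\varepsilon$ and $j\in J^+$, the function $G_j$ is convex on every simplex of $\mathcal T_j$ that meets $\ell_j(z(B))$. The observation therefore applies. Summing (10) over the intervals, we find at least $\frac12(1-\gamma)\sqrt{A/\varepsilon}-O(1)$ pairs $(j,\tau)$ such that $\tau$ is a kink of $g_j$ and $G_j''(\tau)>0$. The other diagonal gives the same bound for the pairs with $G_j''(\tau)<0$. Adding the two bounds and letting $\varepsilon\to0$ and then $\gamma\to0$ completes the proof. □

#### 3.1.4 Comparison with bivariate approximations

We use two known facts on the linear interpolation of $F$ over a triangle; see [8, 12] and [2, Lemmas 7 and 8]. The error is the largest value of $\frac14|x_1-x_0||y_1-y_0|$ over its edges, where $(x_0,y_0)$ and $(x_1,y_1)$ are the endpoints of an edge. If the error is at most $\varepsilon$, the area of the triangle is at most $2\sqrt5\,\varepsilon$.

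The bounds in [2] can certify an advantage of Bin1 only if $\varepsilon<A^2/(5(X+Y)^2)$, which is restrictive on elongated boxes. For Bal, the threshold depends on the area alone.

**Theorem 4** *If $\varepsilon<A/(12\sqrt5)$, every bivariate pwl. interpolation of $F$ on $D$ with error at most $\varepsilon$ has more than $2m(\varepsilon)\ge N_{\rm Bal}(\varepsilon)$ triangles. In this statement, $12\sqrt5\approx26.8$ cannot be replaced by a number below $20$.*

**Proof** Let $\omega=A/\varepsilon>12\sqrt5$ and $m=m(\varepsilon)$, so that $m\ge3$. At least $\omega/(2\sqrt5)$ triangles are required. If $m=3$, this exceeds $6=2m$. If $m\ge4$, then $\omega>4(m-1)^2$ and $(m-1)^2>\sqrt5\,m$, so again $\omega/(2\sqrt5)>2m$.

For $\varepsilon=A/20$, we have $2m(\varepsilon)=6$. Split $D$ into two boxes with areas $4A/5$ and $A/5$. Cut the first along both diagonals and the second along one. This gives six triangles, each with error $A/20$. □

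**Remark 3** According to [6, Theorem 1.1], a triangle on which any affine function approximates $F$ within $\varepsilon$ has area at most $32\sqrt3\,\varepsilon/9<6.16\,\varepsilon$. We have $50/6.16>8$, and $(m-1)^2>3.08\,m$ for $m\ge5$. The same argument thus shows that for $\varepsilon\le A/50$, Bal also beats all non-interpolating and discontinuous approximations on triangulations of $D$.

### 3.2 Strength of the continuous relaxations

Suppose that each $g_j$ is modelled by a sharp MIP formulation, that is, one whose continuous relaxation projects onto the convex hull of the graph of $g_j$. The projected relaxation of the whole model then has the volume
$$V(g):=\sum_j\int_D\big(\operatorname{caveenv}(g_j)-\operatorname{convenv}(g_j)\big)(\ell_j(z))\,dz,$$
where the concave and convex envelopes are taken over $I_j$. Following [2], we also consider the volume $V(R)$ obtained with $G_j$ in place of $g_j$.

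Sharp formulations of bivariate interpolations yield the McCormick relaxation [9], whose volume is $V_{\rm McC}=A^2/6$. By [2, Theorem 3], the volumes for Bin1, Bin2 and Bin3 are larger. We show that no choice of reformulation avoids this loss.

**Theorem 5** *(a) Every reformulation satisfies $V(R)\ge2V_{\rm McC}$, and every $\varepsilon$-family satisfies $V(g)\ge2(1-4\varepsilon/A)V_{\rm McC}$.*

*(b) Every quadratic reformulation satisfies $V(R)\ge\frac52V_{\rm McC}$. Among the irredundant ones, equality holds exactly for* Bal.

**Proof** (a) Let $\varphi$ be $G_j$ or $g_j$, and let $\psi$ be the difference of its two envelopes. Then $\psi$ is concave and non-negative. Number the corners $z_1,\dots,z_4$ of $D$ cyclically so that $\ell_j(z_1)$ and $\ell_j(z_3)$ are the endpoints of $I_j$. Set $d_j:=\big|\sum_i(-1)^i\varphi(\ell_j(z_i))\big|$.

Subtracting an affine function from $\varphi$ changes neither $\psi$ nor $d_j$. We may thus assume that $\varphi$ vanishes at the endpoints of $I_j$. Its concave envelope is then at least $\max\{0,\varphi\}$, and its convex envelope is at most $\min\{0,\varphi\}$. Hence $\psi\ge|\varphi|$ and
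$$d_j\le\psi(\ell_j(z_2))+\psi(\ell_j(z_4)).$$

Split $D$ along the diagonal $z_2z_4$. The mean of a concave function over a triangle is at least the mean of its values at the vertices, so $\int_D\psi\circ\ell_j\ge Ad_j/3$. The alternating sum of $F$ over the corners has absolute value $A$. Therefore $\sum_jd_j\ge A$ for $R$, and $\sum_jd_j\ge A-4\varepsilon$ for an $\varepsilon$-family. This proves (a).

(b) Write $G_j''=2w_j$, $\alpha_j=|a_j|X$ and $\beta_j=|b_j|Y$. The difference of the envelopes is $|w_j|(t-\min I_j)(\max I_j-t)$. Integration and (8) give
$$V(R)=A\sum_j|w_j|\Big(\frac56\alpha_j\beta_j+\frac16(\alpha_j-\beta_j)^2\Big)\ge\frac56A^2\sum_j|w_j||a_j||b_j|\ge\frac5{12}A^2 .$$
For irredundant $R$, equality forces $\alpha_j=\beta_j$ for all $j$, and hence $R=\mathrm{Bal}$. Conversely, Bal has $|w_j|=A/4$ and $\alpha_j=\beta_j=1$, so it attains the bound. □

### 3.3 Consequences for practice

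For a single product and high accuracy, the two criteria lead to the same choice among quadratic reformulations: scale both variables to the same range and apply Bin1 with equidistant breakpoints. Omitting the scaling multiplies the asymptotic number of simplices by $(X+Y)/(2\sqrt{XY})$. Using Bin2 or Bin3 costs a further factor of at least $\sqrt2$. By Theorem 5, the recommendation in [2] to add the McCormick inequalities applies to every reformulation.

Bin2 and Bin3 may still be preferable when many products share the terms $x^2$ and $y^2$, as pointed out in [2, 4]. In that case, Lemma 4 suggests placing all breakpoints on one grid. Note also that our bounds concern simplices. The number of binary variables can be much smaller under logarithmic encodings such as those in [4].

## 4 Conclusion and discussion

We have determined the best asymptotic number of simplices that interpolation of a fixed quadratic reformulation of $xy$ can achieve. It is $\sqrt{A/\varepsilon}$, and among irredundant quadratic reformulations only the balanced one attains it. The same reformulation has the smallest relaxation volume in this class. The boundary argument also gives the exact constants of Bin1, Bin2 and Bin3 for arbitrary continuous pwl. terms, and with them the hierarchy expected in [2] for small $\varepsilon$.

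Two questions remain open. First, for non-quadratic reformulations, which have at least five terms, we obtain the constant $\sqrt A$ only for cancellation-free families. If cancellation is exploited in such a reformulation, or if the reformulation is allowed to vary with $\varepsilon$, the general bound of Theorem 3(a) leaves a gap of a factor $\sqrt2$. Second, the family in Lemma 4 is not interpolating. For interpolating families, $(X+Y)/\sqrt2$ is therefore only a lower bound on the constants of Bin2 and Bin3.
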